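# Small Feature Noise Breaks the Simplex Geometry of Fully Balanced Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully Balanced Contrastive Learning (FBCL) reweights the supervised contrastive loss so that a regular simplex is optimal for all class sizes. This guarantee concerns features that coincide with their class centers. We determine how far it extends when features are scattered around their centers by a noise law that is the same for every class. At low temperature, arbitrarily rare outliers can flatten the optimal FBCL centers toward one great circle, while the two losses that FBCL was designed to improve stay near a regular simplex. No other class weights are safe: for each choice, some arbitrarily weak noise brings all classes except the smallest arbitrarily close together. Even von Mises–Fisher noise of vanishing variance leads to a non-regular limit, which we identify exactly. Finally, for $K$ classes, temperature $\tau$ and noise level $v$, the worst-case largest cosine between optimal FBCL centers is $\max\{0,1-\tau\log(1/v)\}$, up to an error $O(\tau\log(K/\tau)+1/K)$.

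## 1 Introduction

In long-tailed data, class sizes can differ by orders of magnitude, and the difference shows in the learned representation. Supervised contrastive learning (SCL; Khosla et al., 2020) places equally large classes at the vertices of a regular simplex (Graf et al., 2021). Balanced contrastive learning (BCL; Zhu et al., 2022) was meant to keep this geometry under imbalance.

Jeong, Sohn and Lee (2026) proved that neither loss keeps it. They added *structural balancing*, which gives the anchors of each class the same total weight. The resulting FBCL loss is minimized exactly when every class collapses to a point and these points form a regular simplex.

Trained classes do not collapse exactly. The same authors report intra-class variances from 0.196 to 0.339 for FBCL on ImageNet-LT, and they suggest analyzing the loss under a distribution of features. One would hope for a robust form of their theorem: if all classes have the same small spread, the best centers should be nearly a regular simplex, whatever the class sizes and the temperature.

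We show that this is false, and that structural balancing can itself cause the failure. At low temperature, an anchor responds mainly to its nearest positive and its nearest negative. Dividing by a class size inside the logarithm does not change the fact that a large class has more chances to supply a nearest neighbor. Exact collapse hides this effect, because all samples of a class are then identical.

Our contributions are as follows.

- **A reversal.** Under arbitrarily rare outliers, the FBCL optimum can be nearly two-dimensional while the SCL and BCL optima are nearly regular simplices (Theorem 1).
- **A barrier for all class weights.** Every reweighting suffers *majority collapse* under some arbitrarily weak noise (Theorem 2). Under von Mises–Fisher noise, all reweightings share one limiting geometry, in which larger classes are closer together (Theorem 3).
- **Matching bounds.** We determine the worst-case separation of FBCL centers at finite temperature, up to explicit error terms (Theorem 4).

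## 2 Related Work

**Contrastive Geometry under Imbalance.** Fang et al. (2021) identified minority collapse, in which rare classes merge. T. Nguyen et al. (2026) describe imbalanced contrastive optima by a convex program over Gram matrices and give finite thresholds for minority collapse. Vock et al. (2026) show that the SCL optimum is unique up to isometry and treats classes of equal size symmetrically. Our proof of Theorem 4 starts with the convexity and symmetry argument of these two works. Li et al. (2026) prove simplex guarantees like that of Jeong et al. for several class-wise averaged losses. These analyses all concern optima with zero intra-class variance. The collapse in our Theorem 2 affects the large classes, and it occurs at imbalance ratios arbitrarily close to one.

**Geometry with Noisy Features.** Papyan et al. (2020) show that a regular simplex maximizes the error exponent of linear decoding under small Gaussian noise. Theorem 3 adopts their large-deviation viewpoint, with an exponent that now depends on class size. Tirer et al. (2023) study perturbations of neural collapse for the squared loss. Von Mises–Fisher models appear in contrastive learning in Zimmermann et al. (2021) and Du et al. (2024). The low-temperature reduction to a hardest-negative loss is known from Wang and Liu (2021). To our knowledge, earlier work does not determine how label-independent noise changes the optimal centers of class-balanced contrastive losses.

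## 3 Preliminaries

A batch contains $K\ge3$ classes with index sets $\mathcal B_y$ and sizes $B_1\ge\dots\ge B_K\ge2$. Sample $m$ has label $y_m$ and a unit feature vector $z_m$. Write $B=\sum_yB_y$, $n_y=B_y-1$ and $\beta=1/\tau$. As in Jeong et al., every class is present in the batch.

**Definition 1 (Weighted contrastive loss).** Fix positive weights $a_y$ and $w_{yk}$ that do not depend on $\tau$. Assume that $\sum_ya_y=1$ and that classes of equal size have equal $a_y$. Set

$$
\mathcal L=\sum_y\frac{a_y}{B_y}\sum_{i\in\mathcal B_y}\ell_i,\qquad
\ell_i=-\frac{\beta}{n_y}\sum_{j\in\mathcal B_y\setminus\{i\}}z_i\cdot z_j+\log\sum_{m\ne i}w_{y,y_m}e^{\beta z_i\cdot z_m}.
$$

The three losses of interest have the following weights.

| Loss | $a_y$ | $w_{yy}$ | $w_{yk}$, $k\ne y$ |
|---|---|---|---|
| SCL | $B_y/B$ | $1$ | $1$ |
| BCL | $B_y/B$ | $1/n_y$ | $1/B_k$ |
| FBCL | $1/K$ | $1/n_y$ | $1/B_k$ |

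The centers $\mu_1,\dots,\mu_K$ are unit vectors in $\mathbb R^h$, where $h\ge K-1$. Their Gram matrix is $G_{yk}=\mu_y\cdot\mu_k$. They form a regular simplex if $G_{yk}=-1/(K-1)$ for all $y\ne k$. The distance between two configurations is $\max_k\|\mu_k-\mu_k'\|$. Features may also use one extra unit direction $\xi$, orthogonal to $\mathbb R^h$.

**Definition 2 (Noise model).** A noise model assigns to each center $\mu$ a law $P_\mu$ on the unit sphere of $\mathbb R^h\oplus\mathbb R\xi$. We require that every orthogonal map $O$ fixing $\xi$ carries $P_\mu$ to $P_{O\mu}$. The *noise level* is $v=\mathbb E\|z-\mu\|^2$ for $z\sim P_\mu$.

All classes therefore have the same shape, and their variance is at most $v$. By symmetry, the mean of class $y$ is

$$
\mathbb Ez=(1-v/2)\mu_y+c\,\xi, \tag{1}
$$

with $c$ independent of $y$. The class means are thus a scaled and translated copy of the centers.

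**Definition 3 (Optimal centers).** Draw $z_m\sim P_{\mu_{y_m}}$ independently. A configuration $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ is *optimal* if it minimizes the risk $\mathcal R(\boldsymbol\mu)=\mathbb E\mathcal L$.

The risk is continuous, so optimal configurations exist. For $v=0$ and $\tau=1$, the risks of the three losses are exactly the class-level lower bounds studied by Jeong et al.

## 4 Representation Geometry under Feature Noise

Section 4.1 reduces the risk to a nearest-neighbor objective and shows how structural balancing can fail. Section 4.2 treats arbitrary weights. Section 4.3 quantifies the noise that FBCL tolerates, and Section 4.4 shows that unequal sample counts are responsible for the failures.

### 4.1 Structural balancing can flatten the simplex

Fix an anchor $z$ in class $y$. Let $S_y^+$ and $S_y^-$ be the sums of $w_{y,y_m}e^{\beta z\cdot z_m}$ over its positives and its negatives. Define

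$$
D_y=\max_{m\text{ negative}}z\cdot z_m-\max_{j\text{ positive}}z\cdot z_j .
$$

**Lemma 1 (Nearest-neighbor reduction).** Up to an additive constant independent of the centers, the risk equals

$$
F(\boldsymbol\mu)=\sum_ya_y\,\mathbb E\log(1+S_y^-/S_y^+).
$$

For a fixed noise model, every limit point of optimal configurations as $\tau\to0$ minimizes

$$
\Phi(\boldsymbol\mu)=\sum_ya_y\,\mathbb E(D_y)_+ .
$$

The proof is in Appendix A.1. The weights inside the logarithm have disappeared from $\Phi$, while the anchor weights remain.

Consider a rare artifact that dominates a feature whenever it appears. Under *outlier noise of rate $\eta$*,

$$
z=\begin{cases}\mu&\text{with probability }1-\eta,\\[2pt]
\frac13\mu+\frac{\sqrt8}{3}\xi&\text{with probability }\eta.\end{cases}
$$

Its level is $v=4\eta/3$.

**Theorem 1 (Reversal).** Let $K\ge4$ and $\varepsilon>0$. There is $\delta=\delta(K,\varepsilon)>0$ with the following property. Fix sizes $B_1>\dots>B_K\ge5$ and a weighted contrastive loss. For every sufficiently small $\eta>0$, and then every sufficiently small $\tau$, the following hold under outlier noise of rate $\eta$.

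1. If the ratios $B_k/a_k$ are pairwise distinct, as for FBCL, every optimal configuration is within $\varepsilon$ of a configuration on a single great circle.
2. If $a_k=B_k/B$, as for SCL and BCL, and $B_1/B_K\le1+\delta$, every optimal configuration is within $\varepsilon$ of a regular simplex.

For sizes $N+K,\dots,N+1$ with $N$ large, both parts apply to the same data. Adding structural balancing to BCL then turns a nearly regular simplex of dimension $K-1$ into a nearly planar configuration. Part 1 also covers partial balancing $a_k\propto B_k^\gamma$ for every $\gamma\ne1$.

The reason is that the leading nonconstant term of $\Phi$ is proportional to

$$
\Big(\sum_ya_y\mu_y\Big)\cdot\Big(\sum_kB_k\mu_k\Big).
$$

The first factor records how anchors are weighted. The second records how often each class supplies the nearest negative. For SCL and BCL the two are proportional, and the product is a squared norm. Structural balancing makes it indefinite. The proof is in Appendix A.2.

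### 4.2 No class weights restore stability

Returning to the anchor weights of BCL protects against this noise, but not against every noise.

Let $r$ be the number of classes of the smallest size $B_K$. Call a configuration *majority-collapsed* if the other $K-r$ classes share one center, and this center forms a regular simplex of $r+1$ vertices with the $r$ smallest classes.

**Theorem 2 (Majority collapse).** Fix any sizes with $B_2>B_K$, any weighted contrastive loss, and $\varepsilon>0$. There is a three-point noise model of level at most $\varepsilon$ such that, for all sufficiently small $\tau$, every optimal configuration is within $\varepsilon$ of a majority-collapsed one.

For example, with sizes $(1001,1001,1000)$, the first two centers can be forced arbitrarily close together. The proof is in Appendix A.3.

That noise is designed to cause collapse. A distortion also survives under a standard model with light tails.

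**Theorem 3 (Von Mises–Fisher noise).** Fix the sizes, the dimension $h$, and $\lambda>0$. Let $P_\mu$ have density proportional to $\exp(\lambda z\cdot\mu/\tau)$ on the unit sphere of $\mathbb R^h$, so that $v=O(\tau)$. There are numbers $c_1,\dots,c_K\in(-1,1)$ such that, for every weighted contrastive loss, optimal configurations satisfy

$$
G_{jk}\longrightarrow\min\{c_j,c_k\}\qquad(j\ne k)\quad\text{as }\tau\to0 .
$$

Moreover, $c_y$ is a strictly increasing function of $B_y$. The limit is therefore a regular simplex if and only if $B_2=B_K$.

The variance tends to zero here, yet the distortion does not. The limit is the same for SCL, BCL and FBCL. Appendix A.4 gives the proof and specifies the $c_y$ through a minimization in three variables and one scalar equation.

### 4.3 How much noise FBCL tolerates

Let $M(K,\tau,v)$ be the supremum of $\max_{j\ne k}G_{jk}$ over all class sizes, all $h\ge K-1$, all noise models of level at most $v$, and all optimal FBCL configurations. Any $K$ unit vectors contain a pair with cosine at least $-1/(K-1)$, so $M\ge-1/(K-1)$. Without noise, equality holds.

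**Theorem 4 (Noise tolerance).** For $K\ge10$, $0<\tau\le1$ and $0<v\le1/2$,

$$
1-\tau\log\frac{54K}{v}-\frac7K
\;\le\;M(K,\tau,v)\;\le\;
1+\tau\log\!\Big(3K\big(6K+\tfrac1\tau\big)\big(v+e^{-1/\tau}\big)\Big).
$$

Consequently, with an absolute implied constant,

$$
M(K,\tau,v)=\max\Big\{0,\;1-\tau\log\frac1v\Big\}+O\Big(\tau\log\frac K\tau+\frac1K\Big).
$$

When $K\to\infty$ and $\tau\log K\to0$, all cosines are guaranteed to be at most $o(1)$ exactly when $v\le e^{-(1-o(1))/\tau}$. A robust version of the simplex theorem must therefore assume exponentially small noise in this regime, or restrict the noise in some other way.

The lower bound uses *erasure noise*, which replaces a feature by $\xi$ with probability $v/2$. It is nontrivial at a practical temperature. Take $K=1000$, $\tau=0.07$, sizes $(8,8,2,\dots,2)$ and erasure probability $0.1$. The proof in Appendix A.5 gives $G_{12}>0.11$, whereas the simplex value is about $-0.001$.

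### 4.4 Equal sample counts remove the effect

Consider the $N$-pair loss of Sohn (2016), averaged over all tuples in the batch:

$$
\mathcal L_{\rm NP}=\frac1K\sum_y\operatorname*{avg}_{i,j,(m_k)}\log\Big(1+\sum_{k\ne y}e^{\beta z_i\cdot(z_{m_k}-z_j)}\Big).
$$

Here $i\ne j$ range over $\mathcal B_y$, and each $m_k$ ranges over $\mathcal B_k$. Tuple averages of this kind are U-statistics; see Hieu and Ledent (2026) for their generalization theory. Each logarithm involves one positive and one negative per class, so the risk does not depend on class sizes.

**Proposition 1.** Let $z=\rho\mu+\rho'\xi$, where $(\rho,\rho')$ has a fixed law on the unit circle with $\rho\ge0$ and $\Pr(\rho>0)>0$. At every temperature, the optimal configurations are exactly the regular simplices, both for $\mathcal L_{\rm NP}$ with arbitrary sizes and for FBCL with equal sizes.

This covers the noise used in Theorems 1 and 2 and in the lower bound of Theorem 4. Those failures therefore require both noise and unequal sample counts. The proof, in Appendix A.6, is the Jensen argument of Jeong et al.

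## 5 Discussion

Our results are consistent with the theorem of Jeong et al., which lets the optimizer remove all variation within classes. We fix that variation and optimize the centers. This models noise that an encoder cannot remove, and it does not describe an encoder that can also reshape the noise. We further assume independent samples, which two views of one image need not be.

Theorems 1–3 are low-temperature limits, and we do not claim that their extreme geometries occur at customary temperatures. They allow any dependence of the weights on class sizes, but no dependence on $\tau$. Theorem 4 holds at finite temperature, although its two bounds are far apart when $\tau\log K$ is not small.

Finally, the results concern geometry and make no claim about accuracy. The extra room given to small classes in Theorem 3 may even be useful, as it is in margin-based methods (Cao et al., 2019).

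## 6 Conclusion

Structural balancing removes class sizes from the contrastive objective at exact collapse. With noise, they return through the nearest positive and the nearest negative. At low temperature they can flatten the simplex or merge its largest classes, and no fixed reweighting prevents all such failures. In the regime where the bounds of Theorem 4 match, FBCL keeps its classes separated in the worst case only when the noise is exponentially small in $1/\tau$.

## References

- K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. NeurIPS, 2019.
- C. Du, Y. Wang, S. Song, G. Huang. Probabilistic contrastive learning for long-tailed visual recognition. IEEE TPAMI, 2024.
- C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.
- F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.
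- N. M. Hieu, A. Ledent. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596, 2026.
- J. Jeong, J. Sohn, K. Lee. Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039, 2026.
- P. Khosla et al. Supervised contrastive learning. NeurIPS, 2020.
- Q. Li, H. Xiao, L. Shen, Y. Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.
- S. Martínez, G. Michon, J. San Martín. Inverse of strictly ultrametric matrices are of Stieltjes type. SIAM J. Matrix Anal. Appl., 1994.
- T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
- V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
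- K. Sohn. Improved deep metric learning with multi-class N-pair loss objective. NeurIPS, 2016.
- T. Tirer, H. Huang, J. Niles-Weed. Perturbation analysis of neural collapse. ICML, 2023.
- R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
- F. Wang, H. Liu. Understanding the behaviour of contrastive loss. CVPR, 2021.
- J. Zhu, Z. Wang, J. Chen, Y.-P. P. Chen, Y.-G. Jiang. Balanced contrastive learning for long-tailed visual recognition. CVPR, 2022.
- R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. ICML, 2021.

## Appendix A: Proofs

We call a sample *clean* if it equals its center.

### A.1 Reduction to nearest neighbors

**Proof of Lemma 1.** Split the anchor loss as

$$
\ell_i=\Big(\log S_y^+-\frac\beta{n_y}\sum_{j\in\mathcal B_y\setminus\{i\}}z_i\cdot z_j\Big)+\log(1+S_y^-/S_y^+).
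$$

The first part involves only inner products within class $y$. By Definition 2, their joint law does not depend on the centers. This proves the first claim.

With $\kappa=B\max w_{yk}/\min w_{yk}$, we have

$$
\kappa^{-1}e^{\beta D_y}\le S_y^-/S_y^+\le\kappa e^{\beta D_y}. \tag{2}
$$

Hence $|\tau F-\Phi|\le\tau\log(2\kappa)$ for all centers. Uniform convergence of continuous functions on a compact set gives the second claim. ∎

### A.2 Outliers reverse the comparison between FBCL and BCL

**Proof of Theorem 1.** For samples from classes $y$ and $k$, the inner product is $G_{yk}$ if both are clean and $G_{yk}/3$ if exactly one is an outlier. If both are outliers, it is $(G_{yk}+8)/9\ge7/9$.

*Step 1: Expansion in $\eta$.* A clean anchor has $D_y\le0$ unless all its positives are outliers. That event has probability at most $\eta^4$, since $B_y\ge5$. An outlier anchor has $D_y\le0$ if some positive is an outlier, or if no other sample is. In the remaining case, the other outliers form a nonempty set $E$ of negatives, and

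$$
D_y=\tfrac19\Big(5+\max_{m\in E}G_{y,y_m}\Big)>0 .
$$

Put $X=\sum_ya_y\mu_y$, $Y=\sum_kB_k\mu_k$, and

$$
Q(\boldsymbol\mu)=\sum_ya_y\sum_{\{m,m'\}}\max\{G_{y,y_m},G_{y,y_{m'}}\},
$$

where the inner sum is over unordered pairs of distinct samples outside class $y$. The sum $\sum_{y\ne k}a_yB_kG_{yk}$ differs from $X\cdot Y$ by a constant. Separating the cases $|E|=1$, $|E|=2$ and $|E|\ge3$ gives, uniformly in the centers,

$$
9\Phi=\mathrm{const}+\eta^2(1-\eta)^{B-2}X\cdot Y+\eta^3(1-\eta)^{B-3}Q+O(\eta^4). \tag{3}
$$

Call a limit point, as $\eta\to0$, of minimizers of $\Phi$ a *limiting optimum*. By Lemma 1 and compactness, it suffices to prove both parts for limiting optima, with $\varepsilon/2$ in place of $\varepsilon$.

*Step 2: Part 1.* By (3), a limiting optimum minimizes $X\cdot Y$. The Lagrange conditions give scalars $\omega_k$ with

$$
a_kY+B_kX=\omega_k\mu_k .
$$

Suppose that two of the $\omega_k$ vanish. Since the ratios $B_k/a_k$ are distinct, $X=Y=0$. As $h\ge3$, there is a unit vector $u\in\mathbb R^h$ orthogonal to $\mu_1$ and $\mu_2$. Choose $\alpha_1,\alpha_2$ with $a_1\alpha_1+a_2\alpha_2=1$ and $B_1\alpha_1+B_2\alpha_2=-1$. Rotate $\mu_j$ toward $u$ by the angle $t\alpha_j$, for $j=1,2$. Then $X=tu+O(t^2)$ and $Y=-tu+O(t^2)$. Thus $X\cdot Y<0$ for small $t\neq0$, contradicting minimality.

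So all centers but at most one lie in $\operatorname{span}(X,Y)$. The identity $X=\sum_ya_y\mu_y$ puts the last one there too. This proves part 1.

*Step 3: Part 2.* Now $X\cdot Y=\|Y\|^2/B$. Let $\boldsymbol\nu$ be any configuration with $Y(\boldsymbol\nu)=0$. By (3), every minimizer $\boldsymbol\mu$ of $\Phi$ satisfies

$$
(1-\eta)\|Y(\boldsymbol\mu)\|^2/B+\eta Q(\boldsymbol\mu)\le\eta Q(\boldsymbol\nu)+O(\eta^2).
$$

Hence, when such a $\boldsymbol\nu$ exists, every limiting optimum has $Y=0$ and $Q\le Q(\boldsymbol\nu)$.

Take any sequence of size vectors with $B_1/B_K\to1$. The sizes are distinct, so $B_K\to\infty$. Therefore $Q/B_K^2$ converges uniformly to

$$
Q_\infty=\frac1{2K}\sum_y\sum_{k,l\ne y}\max\{G_{yk},G_{yl}\}.
$$

At a regular simplex, the derivative of $\boldsymbol\mu\mapsto\sum_k\mu_k$ is onto $\mathbb R^h$, because the tangent spaces at two nonparallel vertices span $\mathbb R^h$. The implicit function theorem gives configurations $\boldsymbol\nu$ with $\sum_k(B_k/B_K)\nu_k=0$ that converge to this simplex.

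Along the sequence, every limit point of limiting optima thus satisfies $\sum_k\mu_k=0$ and $Q_\infty\le-(K-1)/2$, the value at a regular simplex. Bounding each maximum below by the mean of its two arguments gives

$$
Q_\infty\ge\frac{K-1}{2K}\sum_y\sum_{k\ne y}G_{yk}=-\frac{K-1}2 .
$$

Equality forces the off-diagonal entries in each row of $G$ to agree. They sum to $-1$, so the limit point is a regular simplex. The sequence was arbitrary, which gives the required $\delta$. ∎

### A.3 Every weighted loss admits majority collapse

**Proof of Theorem 2.** Let $\mathcal T$ be the set of the $r$ smallest classes, and put $n=B_K-1$.

*Step 1: An objective minimized by majority collapse.* Define

$$
\Psi(\boldsymbol\mu)=\sum_{y\in\mathcal T}\max_{k\ne y}G_{yk}.
$$

For each $k\notin\mathcal T$,

$$
0\le\Big\|\mu_k+\sum_{y\in\mathcal T}\mu_y\Big\|^2\le r+1+2\Psi+(r-1)\Psi=(r+1)(1+\Psi).
$$

So $\Psi\ge-1$. If equality holds, then $\mu_k=-\sum_{y\in\mathcal T}\mu_y$ for every $k\notin\mathcal T$. Moreover, each row of $G$ indexed by $\mathcal T$ is constant off the diagonal. These constants agree by symmetry of $G$, so they equal $-1/r$. Thus $\Psi=-1$ exactly at the majority-collapsed configurations.

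By compactness, there is $\gamma>0$ such that $\Psi\le-1+2\gamma$ implies distance at most $\varepsilon/2$ from such a configuration. Perturb one of them to obtain $\boldsymbol\nu$ with pairwise distinct centers, with $\Psi(\boldsymbol\nu)\le-1+\gamma$, and with $\nu_y\cdot\nu_k<0$ for all $y\in\mathcal T$ and $k\ne y$.

*Step 2: The noise.* A sample with center $\mu$ is

- an *outlier* $s^2\mu+\sqrt{1-s^4}\,\xi$ with probability $\eta^{n+1}$;
- a *shifted* sample $\sqrt{1-s^2}\,\mu-s\xi$ with probability $\eta$;
- clean otherwise.

An outlier and a shifted sample of the same class have inner product $-\sigma$, where $\sigma=s\sqrt{1-s^4}-s^2\sqrt{1-s^2}$. Fix $s>0$ so small that $\sigma\ge s^2$ and that, at the centers $\boldsymbol\nu$, every non-outlier anchor has the following two properties.

1. Each non-outlier positive is closer to it than every negative.
2. If its class is in $\mathcal T$, an outlier positive is closer to it than every non-outlier negative.

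These hold for small $s$ because outliers tend to $\xi$ and shifted samples tend to their centers as $s\to0$.

*Step 3: The dominant event.* For $y\in\mathcal T$, let $E_y$ be the event that the anchor is an outlier, all $n$ positives are shifted, and all negatives are clean. Its probability is $\eta^{2n+1}(1+O(\eta))$. On this event,

$$
D_y=s^2\max_{k\ne y}G_{yk}+\sigma\ge0 .
$$

Therefore, uniformly in $\boldsymbol\mu$,

$$
\Phi(\boldsymbol\mu)\ge a_K\eta^{2n+1}\big(s^2\Psi(\boldsymbol\mu)+r\sigma\big)-O(\eta^{2n+2}). \tag{4}
$$

Set $E_y=\varnothing$ for $y\notin\mathcal T$. We claim that at $\boldsymbol\nu$, the event $\{D_y>0\}\setminus E_y$ has probability $O(\eta^{2n+2})$ for every $y$. Two or more outliers occur with probability $O(\eta^{2n+2})$, so suppose there is at most one.

If the anchor is not an outlier, property 1 gives $D_y\le0$ unless its only positive is the outlier. In that case $B_y=2$, so $y\in\mathcal T$, and property 2 gives $D_y\le0$.

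If the anchor is the outlier, its inner product with every other sample is at most $s^2$, and a clean positive attains this value. Thus $D_y>0$ requires all positives to be shifted. Outside $E_y$, this requires at least $n+1$ shifted samples in addition to the outlier. The probability is $O(\eta^{2n+2})$, as claimed.

Hence (4) is an equality at $\boldsymbol\nu$, up to $O(\eta^{2n+2})$. Every minimizer of $\Phi$ then has $\Psi\le\Psi(\boldsymbol\nu)+O(\eta)$. For small $\eta$, this is at most $-1+2\gamma$ and the noise level is at most $\varepsilon$. Lemma 1 completes the proof. ∎

### A.4 The limit under von Mises–Fisher noise

For $\Theta\in[0,\pi]$, define

$$
I_n(\Theta)=\min_{\substack{p,q,s\ge0\\2p+q+s\le\Theta}}
\Big\{\lambda\big[(1-\cos p)+n(1-\cos q)+(1-\cos s)\big]+\cos(p+q)-\cos(\Theta-p-s)\Big\}.
$$

We call the first term the *displacement cost* and the final difference of cosines the *gap*. The gap is nonnegative, and it vanishes when $2p+q+s=\Theta$.

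**Lemma 2.** The function $I_n$ is continuous and strictly increasing, with $I_n(0)=0$. It is nondecreasing in $n$, and strictly increasing in $n$ when $0<\Theta<\pi$.

*Proof.* Continuity, the value at zero, and weak monotonicity in $n$ are immediate.

Let $\Theta'<\Theta$ and take a minimizer for $\Theta$. If it is feasible for $\Theta'$, its gap there is strictly smaller. Otherwise, scale it down until $2p+q+s=\Theta'$. The displacement cost strictly decreases and the gap becomes zero. In both cases $I_n(\Theta')<I_n(\Theta)$.

For strictness in $n$, it suffices to show that every minimizer has $q>0$ when $0<\Theta<\pi$. Suppose that $q=0$. There are three cases.

- If $2p+s<\Theta$ and $p=0$, the derivative in $p$ is $-\sin(\Theta-s)<0$.
- If $2p+s<\Theta$ and $p>0$, the derivative in $q$ is $-\sin p<0$.
- If $2p+s=\Theta$, one of $p,s$ lies in $(0,\pi)$. Decrease it and increase $q$ so that the constraint stays tight. The displacement cost decreases to first order, and the gap stays zero.

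Each case contradicts minimality. ∎

**Lemma 3.** Under the noise of Theorem 3, uniformly in the centers,

$$
-\tau\log F\longrightarrow\min_{y\ne k}I_{n_y}(\arccos G_{yk})\qquad\text{as }\tau\to0 .
$$

*Proof.* By (2) and $|D_y|\le2$, the ratio of $\log(1+S_y^-/S_y^+)$ to $e^{-\beta(-D_y)_+}$ lies between $1/(2\kappa)$ and $2\kappa+2\beta$. Up to a normalizing factor of polynomial size in $\beta$, the expectation of $e^{-\beta(-D_y)_+}$ is the integral of $e^{-\beta J_y}$ over a product of spheres, where

$$
J_y=\lambda\sum_m(1-z_m\cdot\mu_{y_m})+(-D_y)_+ .
$$

The Lipschitz constant of $J_y$ is bounded independently of $\tau$ and the centers. The integral is at most a constant times $e^{-\beta\min J_y}$. Integrating over a ball of radius $\tau$ around a minimizer gives the same bound from below, up to a polynomial factor in $\tau$. It remains to show that

$$
\min J_y=\min_{k\ne y}I_{n_y}(\arccos G_{yk}).
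$$

The quantity $(-D_y)_+$ is the minimum, over negatives $z^-$, of $(\max_jz\cdot z_j-z\cdot z^-)_+$, where $j$ ranges over the positives. Fix one negative $z^-$, in class $k$, and leave the others at their centers. Replacing all positives by the one closest to $\mu_y$, say $z^+$, does not increase the objective.

Let $p,q,s$ be the angles of $z,z^+,z^-$ from their centers, and let $\Theta=\arccos G_{yk}$. If $2p+q+s\le\Theta$, the triangle inequality gives

$$
z\cdot z^+-z\cdot z^-\ge\cos(p+q)-\cos(\Theta-p-s).
$$

Equality holds when $z^+,\mu_y,z,z^-,\mu_k$ lie in this order on a great circle. If $2p+q+s>\Theta$, scaling the three angles down to the constraint gives a smaller displacement cost and zero gap. The minimum for this $k$ is therefore $I_{n_y}(\Theta)$. ∎

**Proof of Theorem 3.** For $0<\theta\le I_{n_K}(\pi)$, put

$$
c_y(\theta)=\cos I_{n_y}^{-1}(\theta).
$$

By Lemma 2, these functions are continuous and $1>c_1\ge\dots\ge c_K$. Let $C(\theta)$ have unit diagonal and off-diagonal entries $\min\{c_j,c_k\}$.

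*Step 1: Choice of $\theta$.* For small $\theta$, all $c_y$ are positive. Then $C$ is positive definite, being the sum of $\operatorname{diag}(1-c_y)$ and the Gram matrix of the indicator functions of the intervals $[0,c_y]$. At $\theta=I_{n_K}(\pi)$, we have $c_K=-1$, so $C$ is not positive definite.

Let $\theta^*$ be the first zero of $\det C(\theta)$, and evaluate $C$ and the $c_y$ there. The matrix $C$ is positive semidefinite and singular, so it is the Gram matrix of a configuration in $\mathbb R^h$. If $c_K=-1$, the first two vectors would both be opposite to the last, contradicting $C_{12}<1$. Hence all $c_y$ lie in $(-1,1)$. By Lemma 2, $c_y$ is strictly increasing in $B_y$.

*Step 2: A positive null vector.* Let $Cu=0$ with $u\ne0$. Subtracting rows $j$ and $j+1$ gives

$$
(1-c_{j+1})u_{j+1}=(1-c_j)u_j+(c_j-c_{j+1})\sum_{k\le j}u_k .
$$

Thus $u_1\ne0$, and all entries have the sign of $u_1$. We take them positive. This is an instance of a known positivity property of ultrametric matrices (Martínez et al., 1994).

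*Step 3: Convergence.* At $C$, the exponent in Lemma 3 is at least $\theta^*$. The same must hold at any limit point $G$ of optimal Gram matrices. Therefore $G_{yk}\le c_y$ for all $k\ne y$, and by symmetry $G\le C$ entrywise. Now

$$
0\le u^\top Gu\le u^\top Cu=0 .
$$

Since $u$ is positive, $G=C$.

The off-diagonal entries of $C$ take the values $c_2,\dots,c_K$. They agree exactly when $B_2=B_K$, and singularity then makes their common value $-1/(K-1)$. ∎

### A.5 Matching bounds at finite temperature

**Proof of the upper bound in Theorem 4.** For an anchor $z$ in class $y$, let $\bar s$ be its mean inner product with the positives. Let $A_k$ be the mean of $e^{\beta z\cdot z_m}$ over class $k$, with the anchor excluded. The anchor loss is $\ell=-\beta\bar s+\log\sum_kA_k$. Since $e^{\beta\bar s}\le A_y\le e^\beta$, for each $k\ne y$ we have

$$
\log(1+e^{-\beta}A_k)\le\ell\le\beta(1-\bar s)+\sum_{l\ne y}e^{-\beta}A_l . \tag{5}
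$$

We first bound the risk of a regular simplex. The expectation of $1-\bar s$ is the class variance, which is at most $v$. For a negative $z'$ in class $k$, put $\Delta=\|z-\mu_y\|+\|z'-\mu_k\|$. Then $z\cdot z'\le\Delta$ and $\mathbb E\Delta^2\le4v$. Moreover,

$$
\min\{1,e^{\beta(\Delta-1)}\}\le e^{1-\beta}+\tfrac32\Delta^2 .
$$

This is clear for $\Delta\le\tau$ and for $\Delta\ge1$. On $[\tau,1]$, the function $e^{\beta(\Delta-1)}/\Delta^2$ is log-convex, and its endpoint values are $\beta^2e^{1-\beta}\le4/e<3/2$ and $1$. By (5),

$$
\min\mathcal R\le\beta v+K(e^{1-\beta}+6v)\le(6K+\beta)(v+e^{-\beta}). \tag{6}
$$

Now take any centers and any $j\ne k$. By (1), the two class means have inner product at least $G_{jk}-v$. Apply Jensen's inequality to the left side of (5), first to the average defining $A_k$ and then to the expectation. Keeping only the anchors of classes $j$ and $k$ gives

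$$
\mathcal R\ge\frac2K\log\big(1+e^{\beta(G_{jk}-v-1)}\big)\ge\frac1Ke^{\beta(G_{jk}-v-1)} .
$$

Together with (6), this shows that optimal centers satisfy

$$
G_{jk}\le1+v+\tau\log\big(K(6K+\beta)(v+e^{-\beta})\big).
$$

If $v\le\tau$, then $v\le\tau\log3$ and the claim follows. If $v>\tau$, the claimed bound exceeds one. ∎

**Proof of the lower bound in Theorem 4.** Use erasure noise with probability $\eta=v/2\le1/4$, whose level is $v$. Take sizes $(N,N,2,\dots,2)$, where $N\ge3$ and $\eta^{N-1}\le e^{-\beta}$. There are two head classes and $r=K-2\ge8$ tail classes, indicated by subscripts $H$ and $T$.

If $\eta/K<4e^{-\beta}$, the claimed bound is below $-1/(K-1)$ and holds trivially. Assume that $\eta/K\ge4e^{-\beta}$.

*Step 1: Symmetry.* An erased anchor contributes a constant to the risk. For a clean anchor in class $y$, let $f_k$ be the fraction of clean samples in class $k$, with the anchor excluded. Up to a positive factor and an additive constant, the risk is

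$$
\sum_y\mathbb E\log\Gamma_y,\qquad\Gamma_y=\sum_{k=1}^K\big(1-f_k+f_ke^{\beta G_{yk}}\big).
$$

For each outcome, $\sum_y\log\Gamma_y$ is convex and nondecreasing in the off-diagonal entries of $G$. Both properties are strict when all samples are clean. The risk thus has a unique minimizer among positive semidefinite matrices with unit diagonal. This minimizer is singular, since otherwise an entry could be lowered, so it is realizable in $\mathbb R^h$.

By uniqueness, the minimizer is invariant under permutations of the heads and of the tails. It has three off-diagonal values $g_{HH},g_{HT},g_{TT}$. Such a matrix is positive semidefinite exactly when, for some $s,t\in[0,1]$,

$$
g_{HH}=2s^2-1,\qquad g_{TT}=\frac{rt^2-1}{r-1},\qquad|g_{HT}|\le st .
$$

Here $s$ and $t$ are the norms of the mean head center and the mean tail center. Monotonicity gives $g_{HT}=-st$.

Put $p_{yk}=\mathbb E[f_ke^{\beta G_{yk}}/\Gamma_y]$ and $W_{yk}=p_{yk}+p_{ky}>0$. The derivative of the risk in the entry $G_{yk}=G_{ky}$ is proportional to $W_{yk}$. Up to a common positive factor, its derivatives in $s$ and $t$ are

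$$
\partial_s=4sW_{HH}-2rtW_{HT},\qquad\partial_t=r^2tW_{TT}-2rsW_{HT}. \tag{7}
$$

*Step 2: Bounds on the derivatives.* Let $\zeta_y=\mathbb E[1/\Gamma_y]$. For $k\ne y$,

$$
\tfrac34\zeta_ye^{\beta\min\{G_{yk},0\}}\le p_{yk}\le\zeta_ye^{\beta G_{yk}}. \tag{8}
$$

The upper bound uses $f_k\le1$. For the lower bound, condition on all fractions except $f_k$, and note that $\mathbb Ef_k\ge3/4$. If $G_{yk}\le0$, then $1/\Gamma_y$ is nondecreasing in $f_k$, so the two are nonnegatively correlated. If $G_{yk}>0$, let $\Gamma'$ be $\Gamma_y$ without its $k$-th term. Then $f_ke^{\beta G_{yk}}/\Gamma_y\ge f_k/(\Gamma'+1)$ and $1/(\Gamma'+1)\ge1/\Gamma_y$. This proves (8).

For a head anchor, let $L\sim\mathrm{Bin}(N-1,1-\eta)$ count its clean positives. We have $\Gamma_H\ge1$ and $\Gamma_H\ge e^\beta L/(N-1)$. Also, $1/L\le2/(L+1)$ for $L\ge1$, and $\mathbb E[1/(L+1)]\le1/(N(1-\eta))$. Therefore

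$$
\zeta_H\le\eta^{N-1}+\frac{2e^{-\beta}}{1-\eta}\le\frac{11}3e^{-\beta}\le\frac\eta K . \tag{9}
$$

For a tail anchor, consider the event, of probability $\eta$, that its only positive is erased. If $g_{TT}\le0$, then $\Gamma_T\le K$ on this event, so

$$
\zeta_T\ge\eta/K . \tag{10}
$$

If $g_{TT}>0$, sum $f_ke^{\beta g_{TT}}/\Gamma_T$ over the other tail classes. This sum is nondecreasing in $g_{TT}$. On the same event it is therefore at least $\sum_kf_k/K$, summed over those classes. By symmetry, $p_{TT}\ge\frac34\eta/K$.

Set $\zeta=\max\{\zeta_T,\eta/K\}$. In both cases we obtain

$$
W_{TT}\ge\tfrac32\zeta e^{\beta\min\{g_{TT},0\}},\qquad W_{HT}\le2\zeta e^{\beta g_{HT}}. \tag{11}
$$

*Step 3: Location of the tails.* We claim that

$$
g_{TT}\le0,\qquad g_{HT}\ge-\frac8{3r}. \tag{12}
$$

If $g_{TT}<g_{HT}$, this follows from $-1/(r-1)\le g_{TT}<g_{HT}\le0$. Otherwise, (11) gives $W_{HT}\le\frac43W_{TT}$. At the optimum, either $t=0$ or $\partial_t\le0$, so (7) gives $t\le8/(3r)$. Since $r\ge8$, we have $rt^2\le1$, and (12) follows.

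*Step 4: Location of the heads.* If $s=1$, the heads coincide and we are done. Otherwise $s<1$, and $t<1$ by (12). We show that

$$
W_{HH}W_{TT}\ge W_{HT}^2 . \tag{13}
$$

Both derivatives in (7) are nonnegative, so $2sW_{HH}\ge rtW_{HT}$ and $rtW_{TT}\ge2sW_{HT}$. If $(s,t)\ne(0,0)$, these force $s,t>0$, and their product gives (13). If $s=t=0$, differentiate along the path $\sqrt x\,(s_0,t_0)$ at $x=0^+$. Optimality gives

$$
2s_0^2W_{HH}-2rs_0t_0W_{HT}+\tfrac12r^2t_0^2W_{TT}\ge0\qquad\text{for all }s_0,t_0\ge0 .
$$

Minimizing over $s_0$ with $t_0=1$ again gives (13).

By (8), (9) and (12),

$$
W_{HH}\le\tfrac{22}3e^{\beta(g_{HH}-1)},\qquad W_{TT}\le2\zeta_T,\qquad W_{HT}\ge\tfrac34\zeta_Te^{-8\beta/(3r)} .
$$

Substituting into (13) and using (10) gives

$$
e^{\beta(g_{HH}-1)}\ge\frac{27}{704}\cdot\frac\eta K\,e^{-16\beta/(3r)}\ge\frac{\eta}{27K}\,e^{-7\beta/K},
$$

where the last step uses $K\ge10$. Taking logarithms and substituting $\eta=v/2$ proves the lower bound. The asymptotic formula follows from the two bounds and $M\ge-1/(K-1)$. ∎

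### A.6 Equal sample counts preserve the simplex

**Proof of Proposition 1.** Samples $i$ and $m$ from classes $y\ne k$ have inner product $\rho_i\rho_mG_{yk}+\rho_i'\rho_m'$. Inner products within a class do not involve the centers. In both cases of the proposition, the risk therefore has the form

$$
\frac1K\sum_y\phi\big((G_{yk})_{k\ne y}\big)
$$

for a single symmetric function $\phi$. Up to a constant, $\phi$ is an expectation of functions

$$
x\mapsto\log\Big(1+\sum_mb_me^{\beta\rho_i\rho_mx_{y_m}}\Big),\qquad b_m>0,
$$

where $m$ ranges over negatives and every other class is represented. These functions are convex and nondecreasing. They are strictly convex and strictly increasing when every sample has $\rho>0$, an event of positive probability. So $\phi$ has both strict properties.

Let $\bar g$ be the mean off-diagonal entry of $G$. Since $\|\sum_y\mu_y\|^2\ge0$, we have $\bar g\ge-1/(K-1)$. Symmetry, Jensen's inequality and monotonicity give

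$$
\mathcal R\ge\phi(\bar g,\dots,\bar g)\ge\phi\Big(-\frac1{K-1},\dots,-\frac1{K-1}\Big).
$$

Equality holds throughout exactly at a regular simplex. ∎
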